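\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
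\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sm}{\mathsf{s}}

\title{Timing Exploration in Queues:\\ The Exact Late-Stage Regret of Queueing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler serves a queue with one of $K$ servers whose success probabilities $\mu_k$ are unknown. Its queue-regret $\Psi(t)$ is the expected excess of its queue over that of a scheduler who knows them. Krishnasamy, Sen, Johari and Shakkottai proved an upper bound of order $K\log^3 t/(\epsilon^2 t)$, where $\epsilon=\mu^*-\lambda$ is the spare capacity, and a lower bound of order $1/t$.

We determine the optimal limit of $t\Psi(t)$ among policies whose queue-regret is at most $t^{-1+o(1)}$ on every instance. If past arrivals are observed, it equals $(\lambda/\epsilon)\sum_{k:\mu_k<\mu^*}(\mu^*-\mu_k)/\kl(\mu_k,\mu^*)$. If only service outcomes are observed, it is exactly twice as large. In both cases the dependence on the load is $1/\epsilon$. It is attained by exploring just after runs of successful services, when the queue is likely to be empty. For a switch with several queues we identify the whole polyhedron of achievable limits, and we do not require the optimal matching to be unique.
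\end{abstract}

\section{Introduction}

For the stochastic multi-armed bandit (MAB), the cost of learning is known exactly. Optimal cumulative regret grows like a constant times $\log t$, and \citet{LR} identified the constant. This paper proves the corresponding result when the arms are servers and the rewards are departures from a queue.

The \emph{queueing bandit} was introduced by \citet{KSJS}. Jobs arrive with probability $\lambda$ per slot and wait until they are served. In each slot the scheduler activates one server, and server $k$ succeeds with an unknown probability $\mu_k$. A genie always activates a server with the largest probability $\mu^*>\lambda$. If $Q(t)$ and $Q^*(t)$ are the two queue lengths, the \emph{queue-regret} is
\[
\Psi(t)=\EE[Q(t)-Q^*(t)].
\]
Mistakes accumulate during an early stage. In the late stage the queue empties regularly, old mistakes are erased, and $\Psi(t)$ decays.

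The main theorem of \citet{KSJS} concerns the late stage. With $\epsilon=\mu^*-\lambda$, their algorithms Q-UCB and Q-ThS achieve
\begin{equation}\label{eq:old}
\Psi(t)=O\!\left(\frac{K\log^3t}{\epsilon^2\,t}\right).
\end{equation}
The same bound holds for each queue of a switch with $U$ queues and a unique optimal matching. They also prove a lower bound of order $1/t$ for infinitely many $t$, with a constant that does not grow as $\epsilon\to0$. The two bounds differ both in time and in load, and the authors pose the gap in time as an open problem. We close both gaps and find the constant.

\subsection{Contributions}

Call a policy \emph{efficient} if its queue-regret is at most $t^{-1+o(1)}$ on every instance, as in \eqref{eq:old}. Call it \emph{blind} if it uses only past service outcomes, as Q-UCB and Q-ThS do. Call it \emph{informed} if it may also use past arrivals and queue lengths.

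\begin{description}
\item[The exact limit:] For one queue, the best value of $\limsup_t t\Psi(t)$ over efficient informed policies is
\begin{equation}\label{eq:const}
\Gamma_1=\frac{\lambda}{\epsilon}\sum_{k:\,\mu_k<\mu^*}\frac{\mu^*-\mu_k}{\kl(\mu_k,\mu^*)},
\end{equation}
where $\kl$ is the Bernoulli relative entropy. Our algorithm, Q-Streak, has $t\Psi(t)\to\Gamma_1$ on every instance.

\item[The price of being blind:] For efficient blind policies the best value is exactly $2\Gamma_1$. One might expect a loss of order $1/\epsilon$, since such a policy cannot wait for the queue to empty. However, a long run of successful services drains the queue, and a blind policy can wait for that instead. The factor $2$ has a different cause: a blind policy cannot tell whether the server it has settled on is fast enough to keep the queue stable.

\item[The switch:] With several queues, exploring for one queue can displace another, so the queues compete. We show that the achievable limits of the vector $t\Psi(t)$ form an explicit polyhedron $\Gamma$ for informed policies, and $2\Gamma$ for blind ones. The informed version of Q-Streak minimizes the total or the largest limiting queue-regret, or any other Lipschitz monotone convex objective. Ties between best servers are allowed.

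\item[Finite time:] Up to absolute constants in the conditions, the blind version of Q-Streak satisfies \eqref{eq:old} over the same range of $t$, with $K\log^3t$ replaced by $(K+\log t)\log^2t$.
\end{description}

\section{Related Work}

\begin{description}
\item[Queueing bandits:] We know of no improvement on \eqref{eq:old} in the model of \citet{KSJS}. The idea of exploring while the queue is empty is due to \citet{SSM}. In their model a job cannot be served in its arrival slot, so an empty slot is free, and they obtain $\sum_t\Psi(t)<\infty$. They also show that this sum is $\Omega(\log T)$ for policies that ignore arrivals. \citet{LK} obtain a finite sum when the current arrival is revealed before the decision. In the model studied here no slot is free, and the sum diverges.

\citet{FLW} study the peak of the time-averaged queue-regret, which reflects the early stage. \citet{BKL} and \citet{BL} treat jobs with contexts, where the optimal rate is about $t^{-1/2}$. Their analysis telescopes over policies that switch to the genie at an intermediate time. Lemma~\ref{lem:identity} is this standard decomposition, evaluated exactly.

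\item[Exact constants for MAB:] The linear constraints in Section~\ref{sec:lb} are those of \citet{GL}, specialized to our class of instances. Solving such a program with estimated parameters is the approach of \citet{CMP}; see \citet{CCG} for combinatorial actions. Our shortlist is in the spirit of \citet{HT}. \citet{BK} obtain exact constants for finite Markov decision processes, and \citet{XMWX} describe a Pareto frontier of regrets in a matching market. All these results concern cumulative regret. They do not give the value of the queue-regret at each time, which also depends on the timing of exploration and on rare long runs of mistakes.

\item[Regret tails:] \citet{FG} show that algorithms attaining the Lai--Robbins constant have heavy regret tails, and that lighter tails require proportionally more exploration. This trade-off is the mechanism behind our factor $2$. What we add is that a queue forces it on blind policies, that informed policies escape it, and that being blind costs nothing further.
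\end{description}

\section{Problem Setting}

\subsection{A Single Queue}

In slot $t=1,2,\dots$ the scheduler first chooses a server $\kappa(t)\in[K]$. An arrival $A(t)\sim\mathrm{Ber}(\lambda)$ and a service $S(t)\sim\mathrm{Ber}(\mu_{\kappa(t)})$ are then drawn independently, and
\[
Q(t)=(Q(t-1)+A(t)-S(t))^+ .
\]
As in \citet{KSJS}, $S(t)$ is observed even when there is no job to serve.

\subsection{The Switch Network}

There are $U\le K$ queues. A \emph{link} is a pair $e=(u,k)$, with service probability $\mu_e$. A \emph{matching} $m$ assigns distinct servers $m_u$ to the queues, and we identify it with its set of $U$ links. Let $\cM$ be the set of matchings. In each slot the scheduler chooses $\kappa(t)\in\cM$. Queue $u$ then evolves as above with parameters $\lambda_u$ and $\mu_{u\kappa_u(t)}$, all draws being independent. For $e=(u,k)$ put
\[
\mu_u^*=\max_k\mu_{uk},\qquad \epsilon_u=\mu_u^*-\lambda_u,\qquad c_u=\frac{\lambda_u}{\epsilon_u},\qquad
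\Delta_e=\mu_u^*-\mu_e,\qquad d_e=\kl(\mu_e,\mu^*_u).
\]
Let $\cM^*$ be the set of \emph{optimal} matchings, those with $\Delta_e=0$ on every link, and let $\cN=\cM\setminus\cM^*$.

\begin{assumption}\label{ass}
$\cM^*$ is nonempty, and $0<\lambda_u<\mu_u^*<1$ for every $u$.
\end{assumption}

An \emph{instance} is a pair $(\lambda,\mu)$ satisfying Assumption~\ref{ass}. \citet{KSJS} require in addition that every queue have a unique best server, while we exclude the boundary case $\mu^*_u=1$. We discard the trivial case $\cN=\emptyset$, and write $\Delta$ and $d_{\min}$ for the smallest positive $\Delta_e$ and $d_e$.

The genie always schedules an optimal matching. Its queues $Q^*_u$ have independent geometric stationary laws, with
\begin{equation}\label{eq:stat}
\PP[Q^*_u\ge x]=\left(\frac{\lambda_u(1-\mu_u^*)}{\mu_u^*(1-\lambda_u)}\right)^{x}\quad(x=0,1,\dots),\qquad
\EE Q_u^*=\frac{\lambda_u(1-\mu_u^*)}{\epsilon_u}.
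\end{equation}
Following \citet{KSJS}, we draw $Q(0)=Q^*(0)$ from this law. The queue-regret is the vector $\Psi(t)=\EE[Q(t)-Q^*(t)]\in\RR^U$.

\begin{definition}
A \emph{blind} policy chooses $\kappa(t)$ from the past matchings, the past service outcomes and independent randomness. An \emph{informed} policy may also use $\lambda$, $Q(0)$ and the arrivals before slot $t$.

A policy is \emph{efficient} if $\Psi_u(t)=O(t^{-1+a})$ for every instance, every $u$ and every $a>0$. It is \emph{$\alpha$-consistent}, for $\alpha\in(0,1)$, if on every instance the expected number of slots $s\le t$ with $\kappa(s)\in\cN$ is $O(t^\alpha)$.
\end{definition}

\paragraph{Notation.} Inequalities between vectors are coordinatewise, $\circ$ is the coordinatewise product, and $|\cdot|$ is the Euclidean norm. Logarithms are natural.

\section{The Late Stage}

We begin by pricing one lost service. Fix a queue $u$ and consider the random walk whose steps are distributed as $\mathrm{Ber}(\lambda_u)-\mathrm{Ber}(\mu_u^*)$, with the two variables independent. Let $\tau_x$ be the time it takes to reach $0$ from $x\ge0$. With an independent $A\sim\mathrm{Ber}(\lambda_u)$, define
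\[
G_{u,n}(q)=\PP[\tau_{q+A}>n].
\]
This is the probability that a service lost at queue length $q$ still shows in the queue $n$ slots later. It is nondecreasing in $q$.

\begin{lemma}\label{lem:identity}
For every informed policy,
\[
\Psi_u(t)=\sum_{s=1}^t\EE\big[\Delta_{u\kappa_u(s)}\,G_{u,t-s}(Q_u(s-1))\big],
\qquad\text{and}\qquad
\sum_{n\ge0}G_{u,n}(q)=\frac{q+\lambda_u}{\epsilon_u}.
\]
\end{lemma}

Thus a lost service costs $(q+\lambda_u)/\epsilon_u$ in total. By \eqref{eq:stat}, this averages to $\lambda_u(1-\lambda_u)/\epsilon_u^2$ at a typical time. At an empty queue it is only $c_u=\lambda_u/\epsilon_u$.

The term $s=t$ gives $\Psi_u(t)\ge\lambda_u\EE\Delta_{u\kappa_u(t)}$, a bound already in \citet{KSJS}. Hence an efficient policy is $\alpha$-consistent for every $\alpha$. It also follows that Q-UCB and Q-ThS, which explore with probability $3K\log^2t/t$, do not attain the rate $1/t$.

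\subsection{The Lower Bound}\label{sec:lb}

\subsubsection{A Single Queue}

\begin{proposition}\label{prop:lb}
Let $U=1$. On every instance, $\limsup_t t\Psi(t)\ge\Gamma_1$ for efficient informed policies, and $\limsup_t t\Psi(t)\ge2\Gamma_1$ for efficient blind policies.
\end{proposition}

\begin{proof}[Proof outline]
A suboptimal server $k$ must be tried about $\log T/\kl(\mu_k,\mu^*)$ times by time $T$. By Lemma~\ref{lem:identity}, each trial adds at least $(\mu^*-\mu_k)\lambda/\epsilon$ to $\sum_t\Psi(t)$.

A blind policy must also handle the instance in which $k$ is slightly better than $\mu^*$ and the arrival probability lies between the two. Overlooking $k$ then builds a queue of order $T$. Efficiency allows this to happen with probability at most about $T^{-2}$, which doubles the number of trials needed. The full proof is that of Theorem~\ref{thm:lb}.
\end{proof}

\subsubsection{The Switch Network}

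For nonnegative weights $y=(y_m)$ on matchings, let
\[
x_e(y)=\sum_{m\ni e}y_m,\qquad r_u(y)=\sum_m y_m\Delta_{um_u}.
\]
If $m$ is scheduled $y_m\log t$ times, then link $e$ is sampled $x_e(y)\log t$ times and queue $u$ loses $r_u(y)\log t$ services in expectation. Define
\begin{align}
\cY&=\Big\{y\in\RR_+^{\cN}:\ \sum_{e\in m}d_e\,x_e(y)\ge1\ \text{ for all }m\in\cN\Big\},\label{eq:Y}\\
\cR&=\{r\in\RR^U:\ r\ge r(y)\text{ for some }y\in\cY\},\qquad \Gamma=\{c\circ r:\ r\in\cR\}.\notag
\end{align}
Both $\cR$ and $\Gamma$ are nonempty polyhedra in $\RR_+^U$, and each is the sum of a polytope and $\RR_+^U$. For $U=1$ we have $\Gamma=[\Gamma_1,\infty)$.

An \emph{objective} is a function $\Phi:\RR^U\to\RR$ that is convex, Lipschitz and nondecreasing in each coordinate. The sum and the maximum of the coordinates are examples.

\begin{theorem}\label{thm:lb}
Let $\rho=1-\alpha$ for an $\alpha$-consistent informed policy, $\rho=1$ for an efficient informed policy, and $\rho=2$ for an efficient blind policy. On every instance,
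\begin{equation}\label{eq:lb}
\frac{1+o(1)}{\log T}\sum_{t=1}^T\Psi(t)\in\rho\,\Gamma\qquad\text{as }T\to\infty.
\end{equation}
Consequently the vector $(\limsup_t t\Psi_u(t))_u$ lies in $\rho\Gamma$ whenever it is finite, and $\limsup_t\Phi(t\Psi(t))\ge\min_{\rho\Gamma}\Phi$ for every objective $\Phi$.
\end{theorem}

If every queue has a unique best server, the proof uses only instances with that property. The theorem therefore also holds within the class of \citet{KSJS}.

\subsection{Attaining the Lower Bound}

\subsubsection{A Single Queue}

\begin{proposition}\label{prop:ub}
Let $U=1$. On every instance, the informed version of Q-Streak has $t\Psi(t)\to\Gamma_1$, and the blind version has $t\Psi(t)\to2\Gamma_1$.
\end{proposition}

\begin{proof}[Proof outline]
The algorithm works in epochs of doubling length. In most slots it schedules an \emph{incumbent} server, and it explores in two ways.

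\emph{Probes} supply the samples that the lower bound demands. They are randomized so that the probability of a probe in slot $t$ is asymptotically the right multiple of $1/t$. They occur only after a run of $L$ successes, where $L\to\infty$ slowly, so the queue is almost always empty and the price is $\lambda/\epsilon$.

\emph{Audits} sample heavily every server that a likelihood test has not ruled out, and the next incumbent is chosen among well-sampled servers. The probes are just numerous enough that a suboptimal server is audited too rarely to affect the limit.

It remains to make unstable incumbents rarer than $t^{-2}$. The blind version does this by doubling the threshold of the test. The informed version checks the incumbent against the estimated arrival probability, which requires no extra probes. The full proof is that of Theorem~\ref{thm:ub}.
\end{proof}

\subsubsection{The Switch Network}

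Set $\rho=1$ for the informed version and $\rho=2$ for the blind version. Fix an objective $\Phi$ and a set $\cX$ of $K$ matchings that covers all links, such as the cyclic shifts. Epoch $j$ is the set of slots $I_j=[2^j,2^{j+1})$. Its parameters are
\begin{gather*}
\delta_j=j^{-1/4},\qquad \eta_j=j^{-1/8},\qquad L_j=\big\lceil\sqrt{\log j}\,\big\rceil,\qquad \Lambda_j=10(j+1)^2(K+j+1),\\
\beta_j=\rho j\log2+2U\log(j^2+1)+\sqrt j .
\end{gather*}
Epoch $j$ is \emph{active} if $\Lambda_j\le2^j$, and then all later epochs are active too. Before the first active epoch any fixed matching is scheduled. Algorithm~\ref{alg} describes an active epoch; ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{Q-Streak in an active epoch $j$}\label{alg}
At the start of the epoch, compute the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Estimates.} Let $N_e$ be the number of times link $e$ has been scheduled, and $n_e=\min\{N_e,j^2\}$. Let $\hat\mu_e$ be the mean of its first $n_e$ outcomes, or $0$ if $n_e=0$. Call $e$ \emph{saturated} if $n_e=j^2$. Put
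\[
\ell_u=\max\big(\{0\}\cup\{\hat\mu_{uk}-\delta_j:\ (u,k)\text{ saturated}\}\big).
\]
In the informed version, let $\hat\lambda_u$ be the arrival frequency in the first $j^2$ slots.

\item \emph{Incumbent.} A link $(u,k)$ is \emph{safe} if it is saturated and, in the informed version, $\hat\mu_{uk}>\hat\lambda_u+2\delta_j$. A matching is safe if all its links are. The incumbent $\hat m_j$ maximizes $\sum_{e\in m}\hat\mu_e$ over safe matchings. If there is none, it is arbitrary.

\item \emph{Shortlist.} For $e=(u,k)$ let $g_e=\kl(\hat\mu_e,\ell_u)$ if $\hat\mu_e<\ell_u$, and $g_e=0$ otherwise. Call $m$ \emph{plausible} if $\sum_{e\in m}n_eg_e<\beta_j$. For each link lying in a plausible matching, pick one such matching. If a safe matching exists and at most $K+j$ matchings were picked, let $\cL_j$ consist of these and $\hat m_j$. Otherwise let $\cL_j=\cX$.

\item \emph{Plan.} Put $(\hat\Delta_e,\hat d_e)=(\ell_u-\hat\mu_e,\,g_e)$ if $\ell_u-\hat\mu_e>\delta_j$, and $(0,0)$ otherwise. Define $\hat\cN,\hat\cY,\hat r$ from $\hat\Delta,\hat d$ as $\cN,\cY,r$ are defined from $\Delta,d$. Let $\hat w_u=\hat\lambda_u/(\ell_u-\hat\lambda_u)$ if the version is informed and $\ell_u>\hat\lambda_u$, and $\hat w_u=1$ otherwise. Let $y$ minimize
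\[
\Phi(\hat w\circ\hat r(y))+\eta_j|\hat r(y)|^2\quad\text{over }y\in\hat\cY\text{ with }\textstyle\sum_my_m\le j,
\]
taking $y=0$ if this is infeasible. Extend $y$ by zero to $\cM$ and set
\[
z^{(j)}_m=y_m+\eta_j\one\{m\in\cX\},\qquad \hat p_j=\max\Big\{1/j,\ \textstyle\prod_u\ell_u^{L_j}\Big\}.
\]
\end{enumerate}
In slot $t\in I_j$, let $\sH_t$ be the event that all $U$ services succeeded in each of the previous $L_j$ slots. Take exactly one of the following actions at random.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Audit:} schedule each $m\in\cL_j$ with probability $8(j+1)^2/t$.
\item \emph{Probe:} if $\sH_t$ holds, schedule each $m\in\cM$ with probability $\rho z^{(j)}_m/(\hat p_jt)$.
\item \emph{Exploit:} with the remaining probability, schedule $\hat m_j$.
\end{itemize}
\end{algorithm}

The audit and probe probabilities sum to at most $[8(j+1)^2(K+j+1)+2j(j+K)]/t\le\Lambda_j/t\le1$. We implement the choice with an independent uniform variable $\omega_t$, in such a way that audits and probes occur only when $\omega_t\le\Lambda_j/t$.

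Let $w=c$ for the informed version and $w=(1,\dots,1)$ for the blind version. Among the minimizers of $r\mapsto\Phi(w\circ r)$ on $\cR$, let $r^\circ$ be the one of least norm. It exists and is unique because the minimizers form a nonempty closed convex set. It is Pareto-minimal in $\cR$, since a smaller point of $\cR$ would be a minimizer of smaller norm.

\begin{theorem}\label{thm:ub}
For every objective $\Phi$ and every instance, Q-Streak satisfies
\[
\lim_{t\to\infty}t\,\Psi(t)=\rho\;c\circ r^\circ,
\]
with $\rho=1$ for the informed version and $\rho=2$ for the blind version.
\end{theorem}

\begin{corollary}\label{cor}
On every instance the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\psi\in\RR^U$. Some efficient informed policy has $\limsup_tt\Psi_u(t)\le\psi_u$ for all $u$ if and only if $\psi\in\Gamma$. Some efficient blind policy does if and only if $\psi\in2\Gamma$.
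\item The informed version minimizes $\limsup_t\Phi(t\Psi(t))$ among efficient informed policies.
\item The limit of the blind version is a Pareto-minimal point of $2\Gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both versions are efficient by Theorem~\ref{thm:ub}. Parts (b) and (c), and necessity in (a), follow from Theorems~\ref{thm:lb} and~\ref{thm:ub}. For sufficiency, write $\psi=\rho\,c\circ r'$ with $r'\in\cR$ and take $\Phi(v)=\sum_u(v_u-w_ur'_u)^+$. The minimum of $\Phi(w\circ r)$ over $\cR$ is $0$, so $r^\circ\le r'$.
\end{proof}

\begin{remark}[Competition between queues]
Let $U=2$ and $K=3$, with $\mu_{11}=\mu_{22}=\mu^*$ and all other entries equal to $\mu^*-\Delta$. Put $d=\kl(\mu^*-\Delta,\mu^*)$. The constraints \eqref{eq:Y} reduce to $x_{13}\ge1/d$, $x_{23}\ge1/d$ and $x_{12}+x_{21}\ge1/d$. Hence
\[
\cR=\{r:\ r_1\ge\Delta/d,\ \ r_2\ge\Delta/d,\ \ r_1+r_2\ge3\Delta/d\}.
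\]
The corner $(2,1)\Delta/d$ comes from weight $1/d$ on each of the assignments $(2,3)$ and $(3,2)$, and the other corner is symmetric. The least total limit for informed policies is $(c_1+c_2+\min\{c_1,c_2\})\Delta/d$. The work of ruling out a swap of servers falls entirely on the queue with the smaller $c_u$.
\end{remark}

\section{A Finite-Time Guarantee}

Theorem~\ref{thm:ub} is asymptotic, whereas \eqref{eq:old} holds from an explicit time onwards. The next result shows that the blind version keeps a guarantee of that kind.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C_0$ with the following property. If every queue has a unique best server, then the blind version of Q-Streak satisfies
\[
\Psi_u(t)\le C_0\,\frac{(K+\log t)\log^2t}{\epsilon_u^2\,t}
\]
whenever $\epsilon_u^2t\ge8\log t$ and $\epsilon_ut\ge C_0\big(e^{4/\Delta^2}+(K+\log t)\log^3t\big)$.
\end{theorem}

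For comparison, the main theorem of \citet{KSJS} requires $\epsilon_u^2t\ge48\log t$ and $\epsilon_ut\ge12KW$, where $W\le t$ is a power of $t$ with $\log^3W\ge4\log^2t/\Delta^2$. This forces $W\ge e^{4/\Delta^2}$ and $W=\Omega(\log^4t)$. Their conditions therefore imply ours up to the value of $C_0$.

\section{Discussion and Conclusion}

The optimal late-stage queue-regret is $1/t$ times three factors. The first is the exploration cost $r^\circ$ of the underlying bandit. The second is the price $\lambda_u/\epsilon_u$ of a service lost at an empty queue. The third is $1$ or $2$, according to whether the scheduler has information about the arrivals.

Several questions remain. Q-Streak approaches its limit slowly, because a streak must be long before it drains a heavily loaded queue, and we have not tried to optimize this. We make no claim about optimality in the early stage. Finally, when no matching gives every queue a best server, the benchmark is itself the solution of a control problem, and our results do not apply.

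\section{Proofs of the Upper Bounds}

We use the coupling of \citet{KSJS}. Let $V_u(t)$ be independent uniform variables, and set
\[
S_u(t)=\one\{V_u(t)\le\mu_{u\kappa_u(t)}\},\qquad S^*_u(t)=\one\{V_u(t)\le\mu^*_u\}.
\]
The policy and the genie share the arrivals and the initial state. Then $S_u\le S_u^*$ and $Q_u\ge Q_u^*$. Let $\cF_t$ be generated by all the randomness up to slot $t$.

For events that depend only on the observations, we may equivalently draw the successive outcomes of each link in advance, as independent Bernoulli sequences. We use this representation to bound estimation errors.

\subsection{Proof of Lemma~\ref{lem:identity}}

Drop the index $u$. Let $h_n(q)$ be the genie's expected queue length after $n$ slots, starting from $q$. Telescoping gives
\[
\Psi(t)=\sum_{s=1}^t\EE\big[h_{t-s}(Q(s))-h_{t-s+1}(Q(s-1))\big].
\]
Condition on the past and on $\kappa(s)$, and put $q=Q(s-1)$ and $n=t-s$. The two terms differ only in the success probability used in slot $s$. Their expected difference is therefore
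\[
\Delta_{\kappa(s)}\,\EE\big[h_n(q+A)-h_n((q+A-1)^+)\big].
\]
Two genie queues started at $x\ge1$ and $x-1$, with common inputs, differ by one until the larger reaches $0$, and agree afterwards. Thus $h_n(x)-h_n((x-1)^+)=\PP[\tau_x>n]$, and this also holds for $x=0$. This proves the first identity.

The walk has drift $-\epsilon$ and moves down by at most one per step, so $\EE\tau_x=x/\epsilon$ by Wald's identity. This proves the second. \qed

\medskip
We also record the Chernoff bound
\begin{equation}\label{eq:Gtail}
G_{u,n}(q)\le e^{\theta(q+1)}\big(\EE e^{\theta(A_u-S^*_u)}\big)^n\qquad(\theta>0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ub}}

In this subsection, $C$ and $b$ are positive constants that may depend on the instance and on $\Phi$. The meaning of ``large $j$'' has the same dependence, and every $o(1)$ term is deterministic.

A sequence is \emph{small} if it is at most $\exp(-j^a)$ for some $a>0$ and all large $j$. We write $\sm_j$ for a generic small sequence. A polynomial in $j$ times a small sequence is small, and so is $\sum_{i\ge\sqrt j}\sm_i$. Put
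\[
p_j=\prod_u(\mu_u^*)^{L_j}=j^{-o(1)}.
\]

Fix $m^*\in\cM^*$. For an active epoch $j$, define three events.
\begin{itemize}
\item $\cA_j$: every saturated link has $|\hat\mu_e-\mu_e|\le\delta_j$ and, in the informed version, $|\hat\lambda_u-\lambda_u|\le\delta_j$ for all $u$.
\item $\cB_j$: every $m\in\cL_j$ is audited at least $(j+1)^2$ times during the epoch.
\item $\cC_j$: $m^*$ is plausible.
\end{itemize}

\begin{lemma}\label{lem:basic}
For every active epoch $j$,
\[
\PP[\cA_j^c]\le2U(K+1)e^{-2j^{3/2}},\qquad
\PP[\cB_j^c]\le(K+j+1)e^{-2(j+1)^2},\qquad
\PP[\cA_j\cap\cC_j^c]\le2^{-\rho j}e^{-\sqrt j}.
\]
On $\cB_j\cap\cC_j$, all links of $m^*$ are saturated in epoch $j+1$.
\end{lemma}

\begin{proof}
The first bound is Hoeffding's inequality for $j^2$ samples.

For the second, put $n=(j+1)^2$. Given the past at the start of the epoch, the number $N$ of audits of $m\in\cL_j$ is a sum of independent Bernoulli variables with mean at least $8n\log2$. Hence
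\[
\PP[N<n]\le e^n\EE e^{-N}\le\exp\big(n-8n(1-e^{-1})\log2\big)\le e^{-2n}.
\]
Now use $|\cL_j|\le K+j+1$.

On $\cA_j$ we have $\ell_u\le\mu_u^*$, so $g_e\le\kl(\hat\mu_e,\mu_e)$ for $e\in m^*$. Fix a sample size $n_e\le j^2$ and a success count $k_e\le n_e$ for each $e\in m^*$. The probability that the first $n_e$ outcomes of $e$ contain exactly $k_e$ successes, for all $e\in m^*$, is at most $\exp(-\sum_en_e\kl(k_e/n_e,\mu_e))$. There are at most $(j^2+1)^{2U}$ such choices. Therefore $\PP[\cA_j\cap\cC_j^c]\le(j^2+1)^{2U}e^{-\beta_j}$, which is the third bound.

Finally, $\cL_j$ always covers the links of every plausible matching, which gives the last claim.
\end{proof}

Call a link $(u,k)$ \emph{stable} if $\mu_{uk}>\lambda_u$. Let $\cS_j$ be the event that all links of $\hat m_j$ are stable. Let $\cG_j$ be the event that $\cA_j$ holds and all links of $m^*$ are saturated in epoch $j$. The next lemma controls the incumbent, without any reference to the probes.

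\begin{lemma}\label{lem:inc}
We have $\PP[\cG_j^c]\le2^{-\rho j}\sm_j$ and $\PP[\cS_j^c]\le4^{-j}\sm_j$. For large $j$, on $\cG_j$, the matching $m^*$ is safe, $\hat m_j\in\cM^*$, and
\[
\mu_u^*-2\delta_j\le\ell_u\le\mu_u^*,\qquad (1-o(1))p_j\le\hat p_j\le p_j .
\]
\end{lemma}

\begin{proof}
The bound on $\PP[\cG_j^c]$ follows from Lemma~\ref{lem:basic}, since $\cG_j\supseteq\cA_j\cap\cB_{j-1}\cap\cC_{j-1}$.

On $\cG_j$, the matching $m^*$ is safe once $4\delta_j<\min_u\epsilon_u$. The incumbent is then optimal once $2U\delta_j<\Delta$. The bounds on $\ell_u$ follow from its definition. Those on $\hat p_j$ follow because $\delta_jL_j\to0$ and $jp_j\to\infty$.

In the blind version $\rho=2$ and $\cG_j\subseteq\cS_j$, which gives the bound on $\PP[\cS_j^c]$.

Consider the informed version. For large $i$, on $\cA_i$, a saturated link is safe if and only if it is stable. Suppose that $\cA_{j-1}\cap\cB_{j-1}\cap\cA_j$ holds. The list $\cL_{j-1}$ either contains a safe incumbent or equals $\cX$. In both cases it covers a matching of stable links. These links are saturated in epoch $j$, and hence safe. So $\hat m_j$ is safe, and $\cS_j$ holds. By Lemma~\ref{lem:basic}, the complement of $\cA_{j-1}\cap\cB_{j-1}\cap\cA_j$ has probability at most $4^{-j}\sm_j$.
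\end{proof}

Let $\cT_j$ be the event that $\cG_j$ holds and $|\hat\mu_e-\mu_e|\le\delta_j$ for \emph{every} link. On this event the plan is nearly optimal.

\begin{lemma}\label{lem:plan}
For large $j$, on $\cT_j$, we have $\hat d_e\ge(1-C\delta_j)d_e$ for all $e$, $\sum_mz^{(j)}_m\le C$, $|r(z^{(j)})-r^\circ|\le o(1)$, and
\begin{equation}\label{eq:slack}
\sum_{e\in m}d_e\,x_e(z^{(j)})\ge1-C\delta_j+d_{\min}\eta_j\qquad\text{for all }m\in\cN.
\end{equation}
\end{lemma}

\begin{proof}
On $\cT_j$ we have $\Delta_e-3\delta_j\le\ell_u-\hat\mu_e\le\Delta_e+\delta_j$. So for large $j$, $\hat\Delta_e>0$ exactly when $\Delta_e>0$, and $\hat\cN=\cN$.

The numbers $\hat\Delta_e,\hat d_e,\hat w_u$ are within a factor $\chi=1+C\delta_j$ of $\Delta_e,d_e,w_u$. For $\hat d_e$ this holds because $\kl$ is locally Lipschitz on $(0,1)^2$; if $\mu_e=0$, then $\hat\mu_e=0$ and only the second argument varies.

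Write $F(r)=\Phi(w\circ r)$. By Pareto-minimality, $r^\circ=r(y^\circ)$ for some $y^\circ\in\cY$. For large $j$ the vector $\chi y^\circ$ is feasible for the plan, and $\hat r(\chi y^\circ)\le\chi^2r^\circ$. Let $y$ be the plan and $v=\hat r(y)$. By optimality of $y$ and the Lipschitz property,
\[
\Phi(\hat w\circ v)+\eta_j|v|^2\le F(r^\circ)+\eta_j|r^\circ|^2+C\delta_j .
\]
Conversely, $\chi y\in\cY$ and $r(\chi y)\le\chi^2v$, so $\chi^2v\in\cR$. Also $\Phi(\hat w\circ v)\ge F(\chi^2v)-C\delta_j|v|$. Therefore
\[
\big[F(\chi^2v)-F(r^\circ)\big]+\eta_j\big(|v|^2-|r^\circ|^2\big)\le C\delta_j(1+|v|),
\]
and the bracket is nonnegative. Since $\delta_j/\eta_j\to0$, we get first $|v|\le|r^\circ|+o(1)$, and then $F(\chi^2v)\le F(r^\circ)+o(1)$.

Hence any limit point of such vectors $v$ is a minimizer of $F$ on $\cR$ with norm at most $|r^\circ|$, and so equals $r^\circ$. By compactness, $v\to r^\circ$ uniformly on $\cT_j$. Moreover $r(z^{(j)})=v+O(\eta_j)$, and $\sum_my_m\le\sum_ur_u(y)/\Delta\le C$.

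Finally, \eqref{eq:slack} holds because $\chi y\in\cY$, the set $\cX$ covers every link, and each $m\in\cN$ has a link with $d_e\ge d_{\min}$.
\end{proof}

We now show that the probes collect enough samples to keep suboptimal matchings off the shortlist. For $t\in I_j$, let $\sH_t^*$ be the event defined like $\sH_t$, but with $S^*$ in place of $S$. Then $\sH_t\subseteq\sH_t^*$ and $\PP[\sH_t^*]=p_j$.

\begin{lemma}\label{lem:info}
Both $\PP[\cT_j^c]$ and $\PP[\cL_j\not\subseteq\cM^*]$ are small.
\end{lemma}

\begin{proof}
\emph{Step 1: streaks occur at the expected rate.} The sum $\sum_{t\in I_i}\one_{\sH^*_t}/t$ has mean at least $p_i\log2$. Its variance is at most $2L_i2^{-i}$, because terms at distance $L_i$ or more are independent.

On $\cG_i$, the indicators of $\sH_t$ and $\sH_t^*$ agree unless $t$ is among the first $L_i$ slots of $I_i$, or one of the previous $L_i$ slots is an audit or a probe. The expected number of such slots $t$ is at most $L_i(1+\Lambda_i)$, and each has weight at most $2^{-i}$. Since $\delta_ip_i\ge1/i$ for large $i$, the inequalities of Chebyshev and Markov show that, outside an event of probability $\sm_i$, the event $\cG_i$ holds and
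\begin{equation}\label{eq:streaks}
\sum_{t\in I_i}\frac{\one_{\sH_t}}{t}\ge(1-\delta_i)\,p_i\log2 .
\end{equation}

\emph{Step 2: sample counts.} Let $J$ be the set of integers in $[\sqrt j,j)$. Let $N'_e$ be the number of probes that use link $e$ during the epochs in $J$. Let $\Xi_e$ be the sum, over the slots $t$ of these epochs, of the conditional probability of such a probe given $\cF_{t-1}$. The usual exponential supermartingale gives
\[
\EE\exp\big(-\delta_jN'_e+(1-e^{-\delta_j})\Xi_e\big)\le1 .
\]
Hence $N'_e\ge(1-\delta_j)\Xi_e-\sqrt j$, except with probability $e^{-\delta_j\sqrt j}=e^{-j^{1/4}}$. Combine this with \eqref{eq:streaks} and with $\hat p_i\le p_i$. Outside an event of small probability, every link satisfies, at the start of epoch $j$,
\begin{equation}\label{eq:counts}
N_e\ge(1-\delta_j)\,\rho\log2\,\sum_{i\in J}(1-\delta_i)\,x_e(z^{(i)})-\sqrt j .
\end{equation}

\emph{Step 3: accuracy.} We always have $x_e(z^{(i)})\ge\eta_i\ge\eta_j$. So \eqref{eq:counts} gives $n_e\ge j^{7/8}/2$ for large $j$. Apply Hoeffding's inequality with a union bound over the sample sizes in $[j^{7/8}/2,j^2]$. The probability that $n_e\ge j^{7/8}/2$ and $|\hat\mu_e-\mu_e|>\delta_j$ is at most $2j^2e^{-j^{3/8}}$. Thus $\PP[\cT_j^c]$ is small.

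\emph{Step 4: rejection.} By Step 3, outside an event of small probability, \eqref{eq:counts} holds and so does $\cT_i$ for every $i\in J\cup\{j\}$. Let $m\in\cN$. Since $\delta_i=o(\eta_i)$, inequality \eqref{eq:slack} gives, for large $j$ and all $i\in J$,
\[
(1-\delta_i)\sum_{e\in m}d_ex_e(z^{(i)})\ge1+d_{\min}\eta_j/2 .
\]
As $|J|\ge j-\sqrt j-1$, it follows from \eqref{eq:counts} that
\[
\sum_{e\in m}d_eN_e\ge\rho j\log2+b\,j^{7/8}.
\]
The same bound holds with $n_e$ in place of $N_e$, because a saturated link with $d_e>0$ alone contributes at least $d_{\min}j^2$. Since $g_e\ge\hat d_e\ge(1-C\delta_j)d_e$, we obtain
\[
\sum_{e\in m}n_eg_e\ge\rho j\log2+b\,j^{7/8}-Cj^{3/4}>\beta_j
\]
for large $j$. So every plausible matching is optimal. At most $UK\le K+j$ matchings are picked, $m^*$ is safe, and $\hat m_j$ is optimal. Hence $\cL_j\subseteq\cM^*$.
\end{proof}

The last lemma turns stability of the incumbent into a bound on the queue.

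\begin{lemma}\label{lem:mgf}
Fix $u$. There are $\theta>0$, $\gamma<1$ and events $\cE_t\in\cF_t$ with $\PP[\cE_t^c]=o(t^{-2})$ such that
\[
\EE e^{\theta Q_u(0)}<\infty,\qquad G_{u,n}(q)\le e^{\theta(q+1)}\gamma^n,\qquad
\EE\big[e^{\theta Q_u(t)}\one_{\cE_t}\big]\le C\ \text{ for all large }t.
\]
\end{lemma}

\begin{proof}
Choose $\mu'$ strictly between $\lambda_u$ and the smallest $\mu_{uk}$ that exceeds $\lambda_u$. Since $\Lambda_i2^{-i}\to0$, for large $i$ and on $\cS_i$, queue $u$ has conditional success probability at least $\mu'$ in every slot of epoch $i$. Take $\theta>0$ small enough that $\EE e^{\theta Q_u(0)}<\infty$ and
\[
\gamma:=(1-\lambda_u+\lambda_ue^\theta)(1-\mu'+\mu'e^{-\theta})<1 .
\]
The bound on $G$ follows from \eqref{eq:Gtail}.

Choose an integer $D$ with $e^\theta\gamma^{2^D-1}\le1$. For $t\in I_j$, put $\cE_t=\bigcap_{i=j-D}^j\cS_i$ and $t_0=2^{j-D}$. Lemma~\ref{lem:inc} gives $\PP[\cE_t^c]=o(t^{-2})$.

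For $t_0\le s\le t$, let $Y(s)$ be $e^{\theta Q_u(s)}$ times the indicator that $\cS_i$ holds for all epochs $i$ that meet $[t_0,s]$. This indicator is $\cF_{s-1}$-measurable and nonincreasing in $s$. Since $e^{\theta x^+}\le e^{\theta x}+1$, we get $\EE Y(s)\le\gamma\,\EE Y(s-1)+1$. Using $Q_u(t_0)\le Q_u(0)+t_0$ and $t-t_0\ge(2^D-1)t_0$, we conclude that
\[
\EE Y(t)\le\gamma^{t-t_0}e^{\theta t_0}\,\EE e^{\theta Q_u(0)}+\frac1{1-\gamma}\le C. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix $u$ and write $G_n=G_{u,n}$. For $s\in I_j$, let $\cP_s$ be the event that $\cT_j$ holds and slot $s$ is a probe. Let $\cW_s=\{\kappa(s)\in\cN\}\setminus\cP_s$.

On $\cW_s$, either $\cG_j$ fails, or $\omega_s\le\Lambda_j/s$ and one of the two events in Lemma~\ref{lem:info} occurs. Those events are determined before the epoch starts, so they are independent of $\omega_s$. Hence
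\begin{equation}\label{eq:W}
\PP[\cW_s]\le2^{-j}\sm_j+\Lambda_j\sm_j/s\le\sm_j/s .
\end{equation}

\emph{The rate of lost service.} The event $\sH_s^*\setminus\sH_s$ requires a suboptimal matching in one of the previous $L_j$ slots. Its probability is at most $\PP[\cG_{j-1}^c]+\PP[\cG_j^c]+L_j\Lambda_j2^{1-j}$, which is small. Since $p_j=j^{-o(1)}$, it follows that $\PP[\sH_s\cap\cT_j]=(1-o(1))p_j$. By Lemmas~\ref{lem:inc} and~\ref{lem:plan},
\[
\EE\big[\Delta_{u\kappa_u(s)}\one_{\cP_s}\big]
=\frac\rho s\,\EE\Big[\frac{r_u(z^{(j)})}{\hat p_j}\,\one_{\sH_s\cap\cT_j}\Big]
=\frac{\rho\,r_u^\circ+o(1)}{s}.
\]
By \eqref{eq:W}, the same estimate holds for $\EE\Delta_{u\kappa_u(s)}$. The numbers $G_n(0)$ decay geometrically and sum to $c_u$. So dominated convergence gives
\[
t\sum_{s=1}^t\EE[\Delta_{u\kappa_u(s)}]\,G_{t-s}(0)\longrightarrow\rho\,c_ur_u^\circ .
\]
By Lemma~\ref{lem:identity} and the monotonicity of $G_n$, it remains to show that $\sum_{s\le t}R_s=o(1/t)$, where
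\[
R_s=\EE\big[\one\{\kappa(s)\in\cN,\ Q_u(s-1)>0\}\,G_{t-s}(Q_u(s-1))\big].
\]

\emph{Old slots.} Choose $\xi\in(0,1/2)$ with $e^{\theta\xi}\gamma^{1-\xi}<1$. For $s\le\xi t$, the bound $Q_u(s-1)+1\le Q_u(0)+s$ gives $R_s\le Ce^{\theta s}\gamma^{t-s}$, which is exponentially small in $t$. For $\xi t<s\le t-\log^2t$, Lemma~\ref{lem:mgf} gives $R_s\le C\gamma^{t-s}+o(t^{-2})$, uniformly in $s$. Both ranges contribute $o(1/t)$.

\emph{Recent slots.} Let $t-\log^2t<s\le t$, with $s\in I_j$. By \eqref{eq:W}, the events $\cW_s$ contribute $o(1/t)$ in total.

For $\cP_s$, Lemmas~\ref{lem:inc} and~\ref{lem:plan} give $\PP[\cP_s\mid\cF_{s-1}]\le C\one_{\sH_s}/(sp_j)$. Put $s'=s-L_j-1$, and let $B$ be the number of slots in $(s',s)$ with no arrival to queue $u$. On $\sH_s$ every service in these slots succeeds, so
\[
Q_u(s-1)=(Q_u(s')-B)^+ .
\]
Moreover $\sH_s\subseteq\sH_s^*$, and $\sH_s^*$, $B$ and $\cF_{s'}$ are independent. By Lemma~\ref{lem:mgf}, the contribution of $\cP_s$ to $R_s$ is at most
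\[
\PP[\cE_{s'}^c]+\frac{C\gamma^{t-s}}{s\,p_j}\,\EE\big[\one_{\sH_s^*}\,e^{-\theta B}\,e^{\theta Q_u(s')}\one_{\cE_{s'}}\big]
\le o(t^{-2})+\frac{C\gamma^{t-s}}{t}\big(\lambda_u+(1-\lambda_u)e^{-\theta}\big)^{L_j}.
\]
Since $L_j\to\infty$, the sum over the recent slots is $o(1/t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Here all constants $C$ are absolute, and we drop the index $u$. Let $\Lambda$ be the value of $\Lambda_j$ in the epoch containing $t$, so that $\Lambda\le C(K+\log t)\log^2t$. Let $t_0=2^{j_0}$ be the power of two in $(\epsilon t/32,\epsilon t/16]$. If $C_0$ is large enough, then
\[
t_0\ge e^{4/\Delta^2}\qquad\text{and}\qquad t_0\ge2\Lambda(1+\log t).
\]
In particular, epoch $j_0-1$ is active and $U(K+1)\le4^{j_0}$.

\emph{Wrong incumbents.} Let $j\ge j_0$. We have $\hat m_j=m^*$ if the links of $m^*$ are saturated and every saturated link has $|\hat\mu_e-\mu_e|<\Delta/2$. The second condition fails with probability at most $2UKe^{-j^2\Delta^2/2}$. Since $j\log2\ge4/\Delta^2$, this is at most $2\cdot4^j16^{-j}$. By Lemma~\ref{lem:basic} with $\rho=2$, the first condition fails with probability at most $C4^{-j}$. So the number $M$ of slots in $[t_0,t]$ with a wrong incumbent satisfies
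\[
\EE M\le C\sum_{j\ge j_0}2^{-j}\le\frac{C}{\epsilon t}.
\]

\emph{Two comparison queues.} Let $D(s)=\one\{\omega_s\le\Lambda/s\}$. Let $Q'$ have the same arrivals and initial state as $Q$, and services
\[
S'(s)=S^*(s)(1-D(s))\one\{s\ge t_0\}.
\]
Then $S(s)\ge S'(s)$ in all but $M$ of the slots up to $t$. Removing one service raises a queue by at most one, so $Q(t)\le Q'(t)+M$.

Put $a=2\Lambda/t\le\epsilon/2$. Let $Q''$ be a stationary queue with the same arrivals and with services $S^*(s)\one\{\omega_s>a\}$. Its success probability is at least $\mu^*-a$. By \eqref{eq:stat},
\[
\EE Q''(t)-\EE Q^*(t)\le\frac{a\lambda(1-\lambda)}{\epsilon(\epsilon-a)}\le\frac{\Lambda}{\epsilon^2t}.
\]

Let $t_1=\lceil t/2\rceil$. Unrolling the recursion gives
\[
Q'(t)=\max\Big\{Q'(t_1)+\sum_{t_1<s\le t}(A-S')(s),\ \max_{t_1\le t'\le t}\sum_{t'<s\le t}(A-S')(s)\Big\}.
\]
On $(t_1,t]$ the services of $Q'$ dominate those of $Q''$, so the second entry is at most $Q''(t)$. The first entry is at most
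\[
Y=t_0+Q^*(t_1)+\sum_{s\le t}D(s)+\sum_{t_1<s\le t}(A-S^*)(s).
\]
Thus $Q'(t)\le Q''(t)+Y^+$.

\emph{The transient term.} The three random terms of $Y$ are independent, and we bound their exponential moments in turn.
\begin{itemize}
\item The derivative of $\log(x/(1-x))$ is at least $4$, so the ratio in \eqref{eq:stat} is at most $e^{-4\epsilon}$. Hence $\EE e^{\epsilon Q^*(t_1)}\le2$.
\item We have $\EE e^{\epsilon\sum D(s)}\le e^{2\epsilon\Lambda(1+\log t)}\le e^{\epsilon t_0}$.
\item Hoeffding's lemma gives $\EE e^{\epsilon(A-S^*)}\le e^{-3\epsilon^2/4}$ for each of the $t-t_1\ge t/3$ slots.
\end{itemize}
Therefore
\[
\EE Y^+\le\frac{\EE e^{\epsilon Y}}{\epsilon}\le\frac2\epsilon\exp\Big(2\epsilon t_0-\frac{\epsilon^2t}4\Big)\le\frac2\epsilon\,e^{-\epsilon^2t/8}\le\frac2{\epsilon t}.
\]
Adding the three contributions gives $\Psi(t)\le\Lambda/(\epsilon^2t)+C/(\epsilon t)$, which proves the theorem. \qed

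\section{Proof of the Lower Bound}

We prove Theorem~\ref{thm:lb}. Let $N_e(T)$ be the number of times link $e$ is scheduled in the first $T$ slots. In all three cases the policy is $\alpha$-consistent for some $\alpha<1$.

\begin{lemma}\label{lem:change}
With $\rho$ as in Theorem~\ref{thm:lb}, every $m\in\cN$ satisfies
\[
\liminf_{T\to\infty}\frac1{\log T}\sum_{e\in m}d_e\,\EE N_e(T)\ge\rho .
\]
\end{lemma}

\begin{proof}
Fix $\xi>0$ with $\max_u\mu_u^*+\xi<1$. Set $\nu_e=\mu_u^*+\xi$ for the links $e=(u,k)\in m$ with $\Delta_e>0$, and $\nu_e=\mu_e$ for all other links. Then $m$ is optimal for $\nu$, and $(\lambda,\nu)$ is an instance.

Pick a link $f=(v,m_v)$ with $\Delta_f>0$, and let $E=\{N_f(T)\le T/4\}$. Consistency and Markov's inequality give $\PP_\mu[E]\to1$. We claim that
\begin{equation}\label{eq:claim}
\PP_\nu[E]\le T^{-\rho+o(1)}.
\end{equation}

Under $\nu$, the link $f$ is the only best link of queue $v$. On $E$, at least $3T/4$ slots therefore use a suboptimal matching. An $\alpha$-consistent policy thus has $\PP_\nu[E]=O(T^{\alpha-1})$. This proves \eqref{eq:claim} for $\rho=1-\alpha$. Letting $\alpha\downarrow0$ proves it for efficient informed policies.

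Now let the policy be blind and efficient. Replace $\lambda_v$ by $\mu_v^*+\xi/2$. Together with $\nu$ this is still an instance, and $\PP_\nu[E]$ is unchanged because the policy is blind. We work in this instance for the rest of the paragraph. On $E$,
\[
\sum_{s\le T}\nu_{v\kappa_v(s)}\le(\mu_v^*+\xi/4)\,T .
\]
By the Azuma--Hoeffding inequality, there is $b>0$ such that, on $E$ and outside an event of probability $e^{-bT}$,
\[
Q_v(T)\ge\sum_{s\le T}(A_v(s)-S_v(s))\ge\xi T/8 .
\]
Decreasing $b$ if necessary, \eqref{eq:stat} gives $\PP[Q_v^*(T)>\xi T/16]\le e^{-bT}$. Since $Q_v\ge Q_v^*$ under the coupling,
\[
\Psi_v(T)\ge\frac{\xi T}{16}\big(\PP_\nu[E]-2e^{-bT}\big).
\]
Efficiency now gives \eqref{eq:claim} with $\rho=2$.

Finally, compare the laws of the observed history under $(\lambda,\mu)$ and $(\lambda,\nu)$. By the chain rule, their relative entropy is $\sum_e\EE_\mu[N_e(T)]\,\kl(\mu_e,\nu_e)$, plus at most the relative entropy between the two laws of $Q(0)$. The latter is a finite constant, since both laws are products of nondegenerate geometric laws. The data-processing inequality, used as in \citet{GMS}, gives
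\[
O(1)+\sum_{e\in m:\,\Delta_e>0}\EE_\mu[N_e(T)]\,\kl(\mu_e,\nu_e)
\ \ge\ \PP_\mu[E]\log\frac1{\PP_\nu[E]}-\log2\ \ge\ (\rho-o(1))\log T .
\]
As $\xi\downarrow0$, each ratio $\kl(\mu_e,\nu_e)/d_e$ in the sum tends to $1$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $m\in\cN$, let $y^T_m$ be the expected number of slots $s\le T$ with $\kappa(s)=m$, divided by $\rho\log T$. A link with $d_e>0$ lies only in matchings from $\cN$. So Lemma~\ref{lem:change} shows that $(1+o(1))y^T\in\cY$. By Lemma~\ref{lem:identity} and the monotonicity of $G_{u,n}$,
\[
\sum_{t\le2T}\Psi_u(t)\ge\sum_{s\le T}\EE[\Delta_{u\kappa_u(s)}]\sum_{n\le T}G_{u,n}(0)=(c_u-o(1))\,\rho\,r_u(y^T)\log T .
\]
This gives \eqref{eq:lb}, because $\Psi\ge0$, $\log2T\sim\log T$, and $\Gamma$ is closed under increasing coordinates.

Let $\bar\psi(T)$ be the average of the vectors $t\Psi(t)$, $t\le T$, with weights proportional to $1/t$. By \eqref{eq:lb}, $(1+o(1))\bar\psi(T)\in\rho\Gamma$. Since $\rho\Gamma$ is a polytope plus $\RR_+^U$, it follows that $\bar\psi(T)\ge v_T-o(1)$ for some points $v_T\in\rho\Gamma$.

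Each coordinate satisfies $\limsup_T\bar\psi_u(T)\le\limsup_tt\Psi_u(t)$, and $\rho\Gamma$ is closed. This gives the first consequence. For the second, Jensen's inequality and the monotonicity and Lipschitz properties of $\Phi$ give
\[
\limsup_t\Phi(t\Psi(t))\ge\limsup_T\Phi(\bar\psi(T))\ge\min_{\rho\Gamma}\Phi. \qedhere
\]
\end{proof}

\end{document}
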